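# Chains of Triangles and the Identifiability of Hybrid Nodes in Level-1 Jukes–Cantor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Jukes–Cantor model without coalescence, the site-pattern distribution determines a binary level-1 network up to the hybrid nodes of its triangles. For three taxa, Currie et al. determined when the hybrid node can also be recovered. We ask how far from a triangle the evidence for its hybrid node can lie. We give a semialgebraic description of the model of every binary level-1 network, with positive finite branch lengths and nontrivial inheritance probabilities. The inequalities say that one tridiagonal matrix for each chain of adjacent triangles is positive definite. This determines all binary level-1 networks that fit a given distribution.

Within this class, the evidence can lie arbitrarily far away. For every $n\ge 3$ there is an open set of parameters on which $n$ taxa identify a hybrid node, although no $n-1$ of them do. Two distributions can also identify different hybrid nodes of a triangle while agreeing on all but two arbitrarily distant taxa. Finally, we find a sharp threshold, uniform in the number of taxa, beyond which every admissible orientation of the triangles fits.

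## 1. Introduction

The hybrid node of a cycle in a phylogenetic network records which lineage received genetic material. For a cycle of length three, phylogenetic invariants cannot locate this node under the Jukes–Cantor model (Gross and Long, 2018). Identifiability theorems for level-1 networks have therefore either excluded triangles (Gross et al., 2021) or left their orientations undetermined (Englander et al., 2025; Brits et al., 2026; Casanellas et al., 2026).

Currie et al. (2026) showed that inequalities recover part of the missing information. They described the three 3-leaf triangle models exactly, and found that the hybrid node is identifiable on one open set of parameters and not on another. In particular, it becomes unidentifiable once the branch below it is long enough. For gene tree data under the coalescent, 3-cycles have been studied through quartets by Allman et al. (2024) and through quintets by Cummings et al. (2026).

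These results suggest that a triangle should be oriented by examining a few taxa around it. The following example shows that three taxa are not always enough.

**Example 1.1.** Take a triangle with inheritance probability $1/2$, two reticulation edges of length $\epsilon$, and a third edge of length $\ell$. Attach a leaf to each non-hybrid vertex. Let the hybrid lineage split into two leaves after a branch of length $t$.

If the four pendant edges are long, every 3-leaf marginal that contains the triangle lies in all three triangle models. However, if
$$t+\epsilon\le \tfrac32\log\cosh(2\ell/3),$$
then no other level-1 network produces the 4-leaf distribution, whatever the pendant lengths. Thus an arbitrarily ancient hybridization can be identifiable. We verify these claims in Section 3.3.

It is then natural to ask whether some fixed number of taxa, or some fixed neighborhood of the triangle, always suffices. In this work we show that neither does.

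The reason is that changing the hybrid node of a triangle, while keeping the distribution fixed, uses up length on an adjacent edge. If that edge ends at a second triangle, the second triangle can change shape and supply the length, at the expense of another of its own edges. The demand travels along a chain of triangles, and whether it can be met may be decided at the far end. Our main result, Theorem 3.2, makes this exact for every binary level-1 network. Its 3-leaf case is the description found by Currie et al.

In *Materials and Methods* we introduce parameters that do not depend on the orientation of the triangles. In *Results* we show that these parameters are identifiable, and we describe each model in terms of them. We then prove that the evidence for a hybrid node is not local (Theorem 3.6), find the threshold at which it disappears (Theorem 3.7), and compute the possible hybrid nodes in polynomial time (Proposition 3.8). The main theorem is proved in the Appendix.

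## 2. Materials and Methods

### 2.1. Level-1 Network Models

Throughout, a *network* is a binary level-1 semi-directed network on the leaf set $[n]$, $n\geq3$, without parallel edges. Its cycles are vertex-disjoint. Each cycle has one *hybrid node*, into which its two reticulation edges are directed. A cycle is a *triangle* if it has length three and is *long* otherwise. The *base* of a triangle is the edge opposite its hybrid node.

Contracting every cycle gives a tree $T$. Its edges are the cut edges of the network, and we identify each cycle with its node in $T$. The cut edge at the hybrid node of a cycle is the *exit edge* of that cycle. The other two cut edges at a triangle are its *side edges*.

A choice of hybrid nodes comes from a rooted network exactly when there is a leaf $o$ such that, for every cycle $v$, the path in $T$ from $v$ to $o$ does not begin with the exit edge of $v$. Indeed, given $o$, we may root the network on the pendant edge of $o$. Given a root, we find $o$ by descending to a leaf without using a reticulation edge. We call such a choice *admissible* and call $o$ an *outgroup*. In an admissible choice, no edge is the exit edge of both of its ends.

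A *redirection* of $\mathcal N$ is a network with the same underlying graph and the same hybrid nodes in all long cycles.

Each edge $e$ has a length $t_e\in(0,\infty)$ and a Fourier parameter $a_e=\exp(-4t_e/3)\in(0,1)$. Each cycle has an inheritance probability $\delta\in(0,1)$. These are the *numerical parameters*. Independently in each cycle, one reticulation edge is kept, with probabilities $\delta$ and $1-\delta$. A site then evolves on the resulting tree under the Jukes–Cantor process.

The set of distributions obtained in this way is the model $\mathcal M_{\mathcal N}$. We say that $\mathcal N$ is *compatible* with $\mathbf q$ if $\mathbf q\in\mathcal M_{\mathcal N}$.

**Theorem 2.1** (Englander et al., 2025; Brits et al., 2026, Section 4). *If $\mathcal N$ and $\mathcal N'$ are networks on $[n]$ and $\mathcal M_{\mathcal N}\cap\mathcal M_{\mathcal N'}\ne\emptyset$, then $\mathcal N'$ is a redirection of $\mathcal N$.*

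We use this theorem only to rule out networks that are not redirections. All comparisons between redirections are proved below.

### 2.2. The Fourier Coordinates

Identify $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ with $\mathbb Z_2\times\mathbb Z_2$, where $\mathtt A=0$. We use the Fourier coordinates $q_\omega$ of Evans and Speed (1993); see also Sturmfels and Sullivant (2005). They vanish unless $\omega_1+\dots+\omega_n=0$, which we assume from now on. The marginal distribution that omits leaf $i$ is given by the coordinates with $\omega_i=0$.

For a cut edge $e$, let $\omega_e$ be the sum of the leaf labels on either side of $e$. On a tree, $q_\omega$ is the product of the $a_e$ with $\omega_e\neq0$. Averaging over the independent choices in the cycles gives the usual factorization along cut edges (see, e.g., Gross et al., 2024):
$$q_\omega=\prod_{e\in E(T):\,\omega_e\ne0}a_e\ \prod_{\text{cycles }v}\varphi_v(\omega).\tag{1}$$

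To write $\varphi_v$, number the vertices of the cycle $1,\dots,k$ in order, with hybrid node $1$. Let $g_i$ be the label $\omega_e$ of the cut edge at vertex $i$. For $2\le j\le k-1$, let $c_j$ be the Fourier parameter of the edge $\{j,j+1\}$. Put $p=\delta a_{\{1,2\}}$ and $r=(1-\delta)a_{\{1,k\}}$. With brackets denoting indicators,
$$\varphi_v=\begin{cases}\displaystyle\prod_j c_j^{[g_2+\dots+g_j\ne0]}&\text{if }g_1=0,\\[2ex] \displaystyle p\prod_j c_j^{[g_1+\dots+g_j\ne0]}+r\prod_j c_j^{[g_2+\dots+g_j\ne0]}&\text{if }g_1\ne0.\end{cases}\tag{2}$$

The pair $(p,r)$ ranges over all $p,r>0$ with $p+r<1$. To realize such a pair, take $\delta=p/(p+r)$ and give both reticulation edges the parameter $p+r$.

### 2.3. A Parameterization Common to All Redirections

For a triangle with base parameter $c=c_2$, define
$$x_1=p+r,\qquad x_2=\frac{c(p+r)}{pc+r},\qquad x_3=\frac{c(p+r)}{p+rc},\qquad s=(1-x_2)(1-x_3).$$

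**Lemma 2.2.** *The map $(p,r,c)\mapsto(x_1,x_2,x_3)$ is a bijection onto $(0,1)^3$. Unless $g_1=g_2=g_3=0$, the factor of the triangle is*
$$\varphi=\frac1{1-s}\prod_{i:\,g_i\ne0}x_i.$$

*Proof.* We have
$$\frac{1-x_2}{x_2}=\frac{r}{p+r}\cdot\frac{1-c}{c},\qquad \frac{1-x_3}{x_3}=\frac{p}{p+r}\cdot\frac{1-c}{c}.$$
Any two positive values of these expressions determine $c\in(0,1)$ through their sum and $r/p$ through their ratio. Together with $x_1=p+r$, this gives the bijection.

Next,
$$1-s=1-\frac{pr(1-c)^2}{(pc+r)(p+rc)}=\frac{c(p+r)^2}{(pc+r)(p+rc)}.$$
Dividing $x_2x_3$, $x_1x_3$, $x_1x_2$ and $x_1x_2x_3$ by $1-s$ gives $c$, $pc+r$, $p+rc$ and $c(p+r)$, respectively. These are the four values of (2). ∎

For each node $v$ of $T$ and each incident edge $e$, define a *corner factor* $x_{v,e}$ as follows:

- it is $p+r$ if $v$ is a cycle with exit edge $e$;
- it is the corresponding $x_2$ or $x_3$ if $v$ is a triangle with side edge $e$;
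- it is $1$ otherwise.

The *canonical parameters* are:

- $u_e=a_e\,x_{v,e}\,x_{v',e}$ for each edge $e=vv'$ of $T$;
- the number $s_v=s$ for each triangle $v$;
- the numbers $\pi=p/(p+r)$ and $c_2,\dots,c_{k-1}$ for each long cycle.

All of them lie in $(0,1)$. Let $\Omega$ be the open unit cube with these coordinates. For a long cycle, let $\widehat\varphi_v$ be (2) with $(p,r)$ replaced by $(\pi,1-\pi)$. Say that $\omega$ *meets* $v$ if $\omega_e\neq0$ for some edge $e$ at $v$. By Lemma 2.2, equation (1) becomes
$$q_\omega=\prod_{e:\,\omega_e\ne0}u_e\prod_{\substack{\text{triangles }v\\ \text{met by }\omega}}\frac1{1-s_v}\ \prod_{\text{long cycles }v}\widehat\varphi_v(\omega).\tag{3}$$

Formula (3) defines a map $\Psi$ on all of $\Omega$. It does not refer to the hybrid nodes of the triangles, so it is the same map for every redirection. Only the attainable part of $\Omega$ changes.

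## 3. Results

### 3.1. Identifiability of the Canonical Parameters

Currie et al. showed that the numerical parameters of a triangle are not identifiable. The canonical parameters, in contrast, are identifiable at every point. For triangle-free networks, generic local identifiability of parameters was established by Casanellas et al. (2026).

**Proposition 3.1.** *The map $\Psi$ is injective on $\Omega$, and every canonical parameter is a rational function of the coordinates of the 3-leaf marginals.*

*Proof.* For a set $S$ of two or three leaves, let $q_S$ be the coordinate with labels $\mathtt{CC}$ or $\mathtt{CGT}$ on $S$ and $\mathtt A$ elsewhere.

Fix a cycle $v$ of length $k$. Choose one leaf beyond each of its cut edges, and name these leaves $1,\dots,k$ to match the vertices of the cycle. For $S\subseteq[k]$ of size two or three, (3) gives
$$q_S=F_S\prod_{i\in S}\lambda_i.$$
Here $F_S$ is the factor of $v$, and $\lambda_i>0$ is the product of the other factors along the path from $v$ to leaf $i$. The number $\lambda_i$ does not depend on $S$, since those factors are the same for each nonzero label that the path may carry.

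If $v$ is a triangle, then every $F_S$ equals $1/(1-s_v)$. Hence
$$1-s_v=\frac{q_{123}^2}{q_{12}\,q_{13}\,q_{23}}.\tag{4}$$

If $v$ is long, fix $2<j<k$. Put $A=c_2\cdots c_{j-1}$, $B=c_j\cdots c_{k-1}$ and $\bar\pi=1-\pi$. By (2),
$$F_{2j}=A,\qquad F_{jk}=B,\qquad F_{2k}=F_{2jk}=F_{12k}=AB,$$
$$F_{12}=\pi+\bar\pi AB,\qquad F_{12j}=A(\pi+\bar\pi B),\qquad F_{1jk}=B(\pi A+\bar\pi).$$
Thus $\lambda_1=q_{12k}/q_{2k}$ and $\lambda_2A=q_{2jk}/q_{jk}$. We can therefore compute
$$X=\frac{q_{12j}}{\lambda_1q_{2j}}=\pi+\bar\pi B,\qquad Y=\frac{q_{1jk}}{\lambda_1q_{jk}}=\pi A+\bar\pi,\qquad Z=\frac{q_{12}}{\lambda_1\lambda_2A}=\frac\pi A+\bar\pi B.$$
Since $Z-X=\pi(1-A)/A>0$, we obtain
$$A=\frac{1-Y}{Z-X},\qquad \pi=\frac{1-Y}{1-A},\qquad B=\frac{X-\pi}{1-\pi}.$$
Varying $j$ recovers $c_2,\dots,c_{k-1}$.

All cycle factors in (3) are now known. Dividing by them gives, for each pair or triple $S$ of leaves, the product $U_S$ of the $u_e$ over the subtree of $T$ spanned by $S$. If leaves $i,j,l$ lie in different branches at a node $v$, then $U_{ijl}/U_{jl}$ is the product of the $u_e$ along the path from $v$ to $i$. Each $u_e$ is such a product or a quotient of two of them. ∎

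### 3.2. A Semialgebraic Description of the Level-1 Network Models

A *chain* of $\mathcal N$ is a path
$$e_0,v_1,e_1,\dots,v_m,e_m\qquad(m\ge0)$$
in $T$ in which each $v_i$ is a triangle with side edges $e_{i-1}$ and $e_i$. Every cut edge and every triangle belongs to exactly one maximal chain, up to reversal. Different redirections have different chains.

Given $\theta\in\Omega$, the *word* of the chain is
$$w=(w_1,\dots,w_{2m+1})=(u_{e_0},s_{v_1},u_{e_1},\dots,s_{v_m},u_{e_m}).$$
To any word $w=(w_1,\dots,w_L)$ of positive numbers, associate the matrix
$$J(w)=\begin{pmatrix}1&-\sqrt{w_1}&&\\-\sqrt{w_1}&1&\ddots&\\&\ddots&\ddots&-\sqrt{w_L}\\&&-\sqrt{w_L}&1\end{pmatrix}.$$
Call the word, or its chain, *positive* if $J(w)$ is positive definite. Positivity is an open condition. It is unaffected by reversal and passes to contiguous subwords.

The leading principal minors of $J(w)$ are the polynomials given by $D_{-1}=D_0=1$ and $D_j=D_{j-1}-w_jD_{j-2}$. So $w$ is positive exactly when all the *pivots*
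$$d_0=1,\qquad d_j=1-\frac{w_j}{d_{j-1}}\tag{5}$$
are positive. As long as $d_{j-1}>0$, the pivot $d_j$ is strictly increasing in $d_{j-1}$ and strictly decreasing in $w_j$.

**Theorem 3.2** (Semialgebraic description of $\mathcal M_{\mathcal N}$). *Let $\mathcal N$ be a binary level-1 network. Then $\mathcal M_{\mathcal N}\subseteq\Psi(\Omega)$, and for $\theta\in\Omega$ the following are equivalent.*

*(a) $\Psi(\theta)\in\mathcal M_{\mathcal N}$.*

*(b) Every maximal chain of $\mathcal N$ is positive.*

*(c) There are numbers $y_{v,e}$, lying in $(0,1)$ when $e$ is a side edge of a triangle $v$ and equal to $1$ otherwise, such that*
$$u_e<y_{v,e}\,y_{v',e}\qquad\text{and}\qquad s_v\le(1-y_{v,f})(1-y_{v,f'})$$
*for every edge $e=vv'$ of $T$ and every triangle $v$ with side edges $f,f'$, respectively.*

The proof is in Appendix A. We write $\Omega_{\mathcal N}$ for the open set of all $\theta$ satisfying (b).

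By Proposition 3.1, the conditions $D_j>0$ are explicit rational inequalities in $\mathbf q$. With Theorem 2.1, they determine all networks compatible with a given $\mathbf q\in\mathcal M_{\mathcal N}$: **the compatible networks are exactly the redirections of $\mathcal N$ whose chains are positive.**

**Example 3.3.** Let $n=3$, with leaf $1$ below the hybrid node. Then
$$u_1=\frac{q_{\mathtt{CGT}}}{q_{\mathtt{ACC}}},\qquad u_2=\frac{q_{\mathtt{CGT}}}{q_{\mathtt{CAC}}},\qquad u_3=\frac{q_{\mathtt{CGT}}}{q_{\mathtt{CCA}}},$$
and $s$ is given by (4). The only nontrivial word is $(u_2,s,u_3)$. The model is therefore defined by $0<u_1,u_2,u_3<1$ and
$$0<s<(1-u_2)(1-u_3).$$
The lower bound on $s$ is the inequality of Englander et al. (2025) that separates triangles from trees. After clearing denominators, the upper bound is
$$q_{\mathtt{CGT}}+q_{\mathtt{ACC}}(q_{\mathtt{CGT}}-q_{\mathtt{CAC}}-q_{\mathtt{CCA}})>0,$$
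which is the inequality that Currie et al. use to distinguish the three orientations.

### 3.3. Model Intersections and Implications for Identifiability

We begin with two criteria that involve only one triangle and its incident edges at a time. The 3-leaf case of the second is due to Currie et al.

**Corollary 3.4.** *Let $\mathbf q$ arise from a choice of numerical parameters on $\mathcal N$.*

*(i) If $e$ is a cut edge at a triangle $v$ and $u_e+s_v\ge1$, then $e$ is the exit edge of $v$ in every compatible network.*

*(ii) If the exit edge of every triangle is at least as long as its base, then every redirection of $\mathcal N$ is compatible with $\mathbf q$.*

*Proof.* For (i), the word $(u_e,s_v)$ is positive only if $u_e+s_v<1$. So it cannot occur in a positive chain.

For (ii), consider a triangle $v$ of $\mathcal N$. Since $1-s=x_2+x_3-x_2x_3>\max(x_2,x_3)$, we have
$$c=\frac{x_2x_3}{1-s}<\min(x_2,x_3).$$
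Set $y_{v,e}=x_{v,e}$ on the side edges of $v$, and $y_{v,e}=\min(x_2,x_3)$ on its exit edge. Set $y=1$ at all nodes that are not triangles. Then $s_v\le(1-y_{v,f})(1-y_{v,f'})$ for any two distinct cut edges $f,f'$ at $v$.

If $e$ is the exit edge of a triangle $v$, then $a_ex_{v,e}<a_e\le c<y_{v,e}$. At every other incidence, $x\le y$. Since $a_e<1$ and no edge is an exit edge twice, $u_e<y_{v,e}y_{v',e}$ holds for every edge $e=vv'$.

Given a redirection, raise $y_{v,e}$ to $1$ whenever $e$ is its exit edge at $v$. Condition (c) of Theorem 3.2 then holds for that redirection. ∎

We can now verify Example 1.1. There $p=r$, so
$$s=\left(\frac{1-c}{1+c}\right)^2=\tanh^2(2\ell/3).$$
The exit edge has $u_e=\exp(-4(t+\epsilon)/3)$. The displayed condition of the example is exactly $u_e+s\ge1$, so Corollary 3.4(i) applies. A 3-leaf marginal containing the triangle has the same $s$, but its three parameters $u_i$ tend to $0$ as the pendant edges grow. By Example 3.3, it eventually lies in all three models.

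Currie et al., working with one triple at a time, remark that further leaves below the hybrid node do not help to distinguish it. Example 1.1 shows that this remark does not extend to the joint distribution.

**Corollary 3.5.** *Let $\mathcal N$ have $m$ triangles. On one nonempty open set of numerical parameters, $\mathcal N$ is the only compatible network. On another, all of its redirections are compatible, and there are at least $2^m$ of them.*

*Proof.* Fix an outgroup $o$. Each triangle may take either of its two edges leading away from $o$ as its exit edge, which gives $2^m$ redirections. The second open set is supplied by Corollary 3.4(ii), with strict inequalities.

For the first, put $\eta_j=2^{-3^j}$. For a triangle $v$ at distance $j$ from $o$ in $T$, set $s_v=\eta_j^2$ and set $y=1-\eta_j$ on its side edges. Set all other $y$ equal to $1$. The exit edge $e=vv'$ of $v$ satisfies
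$$y_{v,e}y_{v',e}\ge1-\eta_{j+1}>1-s_v,$$
so we may choose $u_e$ strictly between $1-s_v$ and $y_{v,e}y_{v',e}$. Choose all remaining $u_e$ small, and choose the parameters of the long cycles arbitrarily.

By Theorem 3.2(c), this is a point of $\Omega_{\mathcal N}$ at which $u_e+s_v>1$ for every triangle $v$ and its exit edge $e$. These inequalities are open conditions on the numerical parameters, and Corollary 3.4(i) applies. ∎

Between these two extremes, the orientation of one triangle can depend on the whole network.

**Theorem 3.6** (The evidence for a hybrid node is not local). *Fix $\epsilon>0$.*

*(i) For every $n\ge3$ there are $n$-leaf networks $\mathcal N_1,\mathcal N_2$ that differ only in the hybrid node of one triangle, with the following property. On a nonempty open set of numerical parameters of $\mathcal N_1$, with all branch lengths below $\epsilon$:*

- *$\mathcal N_1$ is the only compatible level-1 network;*
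- *the marginal on each proper subset of the leaves is also the marginal of some distribution in $\mathcal M_{\mathcal N_2}$.*

*(ii) For every $k\ge0$ there are networks $\mathcal N_1,\mathcal N_2$ on $2k+3$ leaves that differ only in the hybrid node of a triangle $z$, and distributions $\mathbf q^1,\mathbf q^2$ realized with all branch lengths below $\epsilon$, such that:*

- *$\mathcal N_i$ is the only level-1 network compatible with $\mathbf q^i$;*
- *$\mathbf q^1$ and $\mathbf q^2$ have the same joint marginal on all but two leaves, each of which is separated from $z$ by $k$ other triangles.*

*Proof.* We construct a point on the boundary of two models and then perturb it.

**The networks.** Let $T$ be a caterpillar in which every interior node is a triangle. Its *spine* is the path from leaf $1$ to leaf $2$, and its remaining edges are *legs*. Distinguish a triangle $z$, with leg $f$. Let there be $k_i\geq 0$ triangles between $z$ and leaf $i$.

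In $\mathcal N_i$, the exit edge of $z$ is the spine edge toward leaf $i$, and every other triangle exits through its leg. The leaf on $f$ is an outgroup for both networks.

Let $C_i$ be the path from leaf $i$ through $z$ that ends with $f$. Then $C_1$ is a maximal chain of $\mathcal N_2$. The other maximal chains of $\mathcal N_2$ are single legs and the part of $C_2$ that precedes $z$. The same holds with the indices exchanged.

**The base point.** Choose $\xi\in(0,1)$ with $\xi^8>\exp(-4\epsilon/3)$. Define $\theta^*\in\Omega$ by:

- $u=\xi$ on the pendant edges of leaves $1$ and $2$, and $u=\xi^2$ on all other spine edges;
- $s_v=(1-\xi)^2$ for each triangle $v\ne z$, with any $u\in(1-s_v,1)$ on its leg;
- $s_z=(1-\xi)(1-\xi^3)$ and $u_f=\xi^3$.

By (5), the pivots $d_1,d_2,\dots$ of $C_i$, read from leaf $i$, are
$$\underbrace{1-\xi,\ \xi,\ \dots,\ 1-\xi,\ \xi}_{2k_i\text{ terms}},\quad 1-\xi,\quad \xi^3,\quad 0.\tag{6}$$
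Let $\Delta_i(\theta)$ be the last pivot of $C_i$. It is continuous near $\theta^*$.

No redirection other than $\mathcal N_1$ and $\mathcal N_2$ is compatible near $\theta^*$. Indeed, each $v\ne z$ must exit through its leg, since $u+s_v>1$ on that leg. If $z$ also exits through its leg, then the whole spine is a chain. Its pivot at $s_z$ is $\xi^3$, and the next letter is $\xi$ or $\xi^2$, so the next pivot is negative. Both obstructions persist under small perturbations.

By Theorems 2.1 and 3.2, there is thus an open neighborhood $U$ of $\theta^*$ on which:

- $\mathcal N_1$ is compatible with $\Psi(\theta)$ exactly when $\Delta_2>0$;
- $\mathcal N_2$ is compatible with $\Psi(\theta)$ exactly when $\Delta_1>0$;
- no other network is compatible with $\Psi(\theta)$.

**Branch lengths.** Shrink $U$ so that all $u_e>\xi^4$ on it. In any realization of a point of $U$, every cut edge parameter and every corner factor then exceeds $\xi^4$. Every base has $c=x_2x_3/(1-s)>\xi^8$. We may give both reticulation edges of each triangle the parameter $x_1>\xi^4$. All branch lengths are then below $\epsilon$.

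**Proof of (ii).** Starting from $\theta^*$, slightly increase $u$ on the pendant edge of leaf $1$ and slightly decrease it on that of leaf $2$. By the monotonicity of (5), the resulting point $\theta^1$ has $\Delta_1<0<\Delta_2$. The opposite perturbation gives a point $\theta^2$ with $\Delta_2<0<\Delta_1$.

Hence $\mathcal N_i$ is the only network compatible with $\mathbf q^i=\Psi(\theta^i)$. By (3), the coordinates with $\omega_1=\omega_2=0$ do not involve the two perturbed parameters. Taking $k_1=k_2=k$ proves (ii).

**Proof of (i).** Take $k_1=n-3$ and $k_2=0$. Write $C_1$ as $e_0,v_1,\dots,v_m,e_m$. It contains every triangle, so $\theta\in\Omega_{\mathcal N_2}$ exactly when $C_1$ is positive. Every leaf lies either at an end of $C_1$ or on the exit edge, in $\mathcal N_2$, of some $v_j$.

For each leaf $i$ we construct a continuous map $\sigma_i$, defined near $\theta^*$, that preserves all coordinates with $\omega_i=0$ and satisfies $\sigma_i(\theta^*)\in\Omega_{\mathcal N_2}$.

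If $i$ is at an end of $C_1$, let $\sigma_i$ halve the parameter $u$ of its pendant edge. This does not affect the coordinates with $\omega_i=0$. It lowers no pivot in (6) and strictly raises the last one.

Suppose instead that $i$ is on the exit edge of $v_j$, and write $s=s_{v_j}$ and $u=u_{e_j}$. When $\omega_i=0$, the labeling meets $v_j$ exactly when $\omega_{e_j}\ne0$. So these coordinates depend on $s$ and $u$ only through $u/(1-s)$. Let $\sigma_i$ lower $s$ by a small fixed amount and change $u$ so as to preserve this ratio.

At $\theta^*$, the preceding pivot $d=d_{2j-1}=1-\xi$ satisfies $s<d<1$, and
$$d_{2j}=1-\frac sd,\qquad d_{2j+1}=1-\frac{u}{1-s}\cdot d\left(1+\frac{1-d}{d-s}\right).$$
Both pivots increase strictly under $\sigma_i$, and hence so do all later ones. By (6), the chain becomes positive.

Since $\Omega_{\mathcal N_2}$ is open, there is an open neighborhood $U'\subseteq U$ of $\theta^*$ with $\sigma_i(U')\subseteq\Omega_{\mathcal N_2}$ for all $i$. The set
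$$V=\{\theta\in U':\Delta_1<0<\Delta_2\}$$
is open, and the perturbation used for (ii) shows that it is nonempty. For $\theta\in V$, only $\mathcal N_1$ is compatible with $\Psi(\theta)$. Yet $\Psi(\sigma_i(\theta))\in\mathcal M_{\mathcal N_2}$ has the same marginal on $[n]\setminus\{i\}$. The numerical parameters of $\mathcal N_1$ that map into $V$ and have all branch lengths below $\epsilon$ form the required open set. ∎

Theorem 3.6(i) is consistent with Proposition 3.1. Taken together, the 3-leaf marginals determine $\theta$. Each proper marginal can be fitted to the wrong network, but these fits cannot all be made with the same parameters.

### 3.4. Implications for Network Inference

Although more taxa can reveal a hybrid node, there is a limit to what they can add.

**Theorem 3.7** (A sharp uniform threshold). *For $u,s\in(0,1)$, the following are equivalent.*

*(a) $\sqrt u+\sqrt s\le1$.*

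*(b) For every network $\mathcal N$ and every $\mathbf q\in\mathcal M_{\mathcal N}$ with all $u_e\le u$ and all $s_v\le s$, every redirection of $\mathcal N$ is compatible with $\mathbf q$.*

*Proof.* Assume (a), and consider any chain of any redirection. We have $d_0\geq\sqrt u$. If $d_{2i}\ge\sqrt u$, then
$$d_{2i+1}\ge1-\sqrt u>0,\qquad d_{2i+2}\ge1-\frac{s}{1-\sqrt u}\ge\sqrt u.$$
By induction the chain is positive, so (b) holds.

Now assume $\sqrt u+\sqrt s>1$. After decreasing $u$ and $s$, we may also assume $u+s<1$. Take a caterpillar with $m$ triangles. Give every triangle the parameter $s$, every spine edge the parameter $u$, and every leg a small parameter $\eta\le u$.

Let $\mathcal N$ have all exit edges on the spine, pointing the same way. Its nontrivial chains have the word $(u,s,\eta)$, which is positive for small $\eta$. So these parameters define a distribution $\mathbf q\in\mathcal M_{\mathcal N}$.

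In the redirection whose exit edges are the legs, the spine is a chain with word $w=(u,s,\dots,s,u)$. For the all-ones vector $\mathbf 1$,
$$\mathbf 1^{\top}J(w)\mathbf 1=2m\,(1-\sqrt u-\sqrt s)+2(1-\sqrt u).$$
This is negative for large $m$, so (b) fails. ∎

To express this in branch lengths, suppose that all $s_v\le s$, and put $t_0=-\frac34\log(1-\sqrt s)$. Call $-\frac34\log u_e$ the *effective length* of a cut edge $e$; it is at least the true length. For three taxa, Example 3.3 shows that effective lengths greater than $t_0$ make all orientations compatible. For arbitrarily many taxa, the sharp threshold is $2t_0$.

Finally, the possible hybrid nodes can be found without listing the exponentially many redirections.

**Proposition 3.8.** *Suppose we are given a network up to redirection, a point $\theta\in\Omega$, a leaf $o$, and prescribed exit edges for some of the triangles. With $O(n)$ arithmetic operations and comparisons, one can decide whether some redirection with outgroup $o$ and these exit edges is compatible with $\Psi(\theta)$. Hence the possible hybrid nodes of all triangles can be found with $O(n^3)$ operations.*

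*Proof.* Hang $T$ from $o$. Answer no if a prescribed exit edge, or the exit edge of a long cycle, points toward $o$.

Otherwise, the upper edge of each triangle $v$ must be a side edge. Its other side edge is chosen from the set $A(v)$ of lower edges that are not prescribed as its exit edge. Every such choice is admissible.

Read each chain from its lower end. Working upward, for each triangle $v$ put
$$P(v)=1-\frac{s_v}{\max_{f\in A(v)}P(f)}.$$
Put $P(v)=1$ at all other nodes. For an edge $e$ with lower end $v$, put $P(e)=1-u_e/P(v)$. Answer no as soon as a value is nonpositive, and answer yes if none is.

By induction and the monotonicity of (5), these values are upper bounds for the corresponding pivots of any compatible redirection of the required kind. So a negative answer is correct. If all values are positive, choose a maximizing $f$ as the lower side edge of each triangle. This attains all the bounds at once, so Theorem 3.2 gives a compatible redirection.

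For the last claim, run the test for each leaf $o$, each triangle, and each of its three cut edges. ∎

## 4. Discussion

For binary level-1 networks under the Jukes–Cantor model, Theorem 3.2 settles what the known identifiability theorems leave open about triangles. The distribution determines a number $u_e$ for each cut edge and a number $s_v$ for each triangle. An admissible orientation arranges these numbers into words, and it fits the distribution exactly when every word is positive.

There are two consequences for inference. First, the age of a hybridization does not by itself limit its identifiability, since an early split into sampled lineages can preserve the signal indefinitely. Second, a method that accepts a network whenever it fits each small subset of taxa separately can accept a wrong orientation, even with unlimited data. Methods based on small subsets can avoid this by pooling their parameter estimates and then testing the chains.

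These conclusions concern exact distributions, and the competing networks are binary and level-1. The open sets in Theorem 3.6 are constructed near a model boundary. We make no claim about their volume, or about the number of sites needed to detect the effect. It remains to be seen whether similar descriptions hold under the Kimura models, under the coalescent, or for triangles inside blobs of higher level.

## References

Allman, E. S., H. Baños, M. Garrote-Lopez, and J. A. Rhodes. 2024. Identifiability of level-1 species networks from gene tree quartets. Bull. Math. Biol. 86:110.

Brits, J., N. Holtgrefe, L. van Iersel, and S. Martin. 2026. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919.

Casanellas, M., J. Fernández-Sánchez, E. Gross, B. Hollering, and S. Sullivant. 2026. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781.

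Chihara, T. S. 1978. An Introduction to Orthogonal Polynomials. Gordon and Breach.

Cummings, J., M. Curiel, B. Currie, B. Kagy, U. Ranasinghe, and J. A. Rhodes. 2026. Identifiability of phylogenetic networks and quintet concordance factors. arXiv:2608.03544.

Currie, B., A. K. Englander, J. A. Esparza-Lozano, E. Gross, M. Hill, C. Long, D. Olds, K. O'Connor, U. Ranasinghe, and C. Sum. 2026. Semialgebraic conditions for identifying triangles in phylogenetic networks. arXiv:2606.26673.

Englander, A. K., M. Frohn, E. Gross, N. Holtgrefe, L. van Iersel, M. Jones, and S. Sullivant. 2025. Identifiability of phylogenetic level-2 networks under the Jukes-Cantor model. bioRxiv.

Evans, S. N. and T. P. Speed. 1993. Invariants of some probability models used in phylogenetic inference. Ann. Stat. 21:355–377.

Gross, E., R. Krone, and S. Martin. 2024. Dimensions of level-1 group-based phylogenetic networks. Bull. Math. Biol. 86. arXiv:2307.15166.

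Gross, E. and C. Long. 2018. Distinguishing phylogenetic networks. SIAM J. Appl. Algebra Geom. 2:72–93.

Gross, E., L. van Iersel, R. Janssen, M. Jones, C. Long, and Y. Murakami. 2021. Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes. J. Math. Biol. 83:32.

Sturmfels, B. and S. Sullivant. 2005. Toric ideals of phylogenetic invariants. J. Comput. Biol. 12:457–481.

Wall, H. S. 1948. Analytic Theory of Continued Fractions. Van Nostrand.

## Appendix A. Proof of Theorem 3.2

The inclusion $\mathcal M_{\mathcal N}\subseteq\Psi(\Omega)$ is equation (3). We prove (a) ⇒ (c) ⇒ (b) ⇒ (a).

Sequences of the form $w_j=z_{j-1}(1-z_j)$ with $0\le z_j\le1$ are the classical *chain sequences*, and their connection with positive definite tridiagonal matrices is well known (Wall, 1948; Chihara, 1978). Lemma 2.2 is what makes them appear here. We include the short arguments that we need.

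For a maximal chain $e_0,v_1,\dots,v_m,e_m$, let $v_0$ and $v_{m+1}$ be its two end nodes, so that $e_i=v_iv_{i+1}$. By maximality, $e_0$ is not a side edge of a triangle at $v_0$, and $e_m$ is not a side edge of a triangle at $v_{m+1}$.

### A.1. Necessity of the Inequalities

**(a) ⇒ (c).** Choose numerical parameters on $\mathcal N$ that produce $\Psi(\theta)$. By Proposition 3.1, their canonical parameters are $\theta$. Put $y_{v,e}=x_{v,e}$ at the side edges of triangles and $y_{v,e}=1$ elsewhere. Since $a_e<1$ and $x\le y$,
$$u_e=a_ex_{v,e}x_{v',e}<y_{v,e}y_{v',e}.$$
The condition on $s_v$ holds with equality, by the definition of $s_v$.

**(c) ⇒ (b).** Fix a maximal chain. We show by induction on $i=0,\dots,m$ that
$$d_{2i}\ge y_{v_i,e_i}>0\qquad\text{and}\qquad d_{2i+1}>1-y_{v_{i+1},e_i}\ge0.$$
The first inequality holds for $i=0$, because $d_0=1$. Whenever it holds,
$$d_{2i+1}\ge1-\frac{u_{e_i}}{y_{v_i,e_i}}>1-y_{v_{i+1},e_i}.$$
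If $i<m$, the right-hand side is positive, and so
$$d_{2i+2}\ge1-\frac{s_{v_{i+1}}}{1-y_{v_{i+1},e_i}}\ge y_{v_{i+1},e_{i+1}}.$$
This completes the induction, and all pivots are positive.

### A.2. Sufficiency of the Inequalities

**(b) ⇒ (a).** Since positivity is an open condition, there is $\gamma\in(0,1)$ such that every maximal chain remains positive when each $u_e$ is replaced by $u_e/\gamma^3$. Let $d_j$ now denote the pivots of these modified words. Then $d_j\in(0,1)$ for $j\ge1$, and (5) gives
$$u_{e_i}=\gamma^3d_{2i}(1-d_{2i+1}),\qquad s_{v_i}=d_{2i-1}(1-d_{2i}).\tag{7}$$

We first choose the parameters inside the cycles. For a triangle $v_i$ on a maximal chain, prescribe the corner factor $\gamma$ at its exit edge, and
$$x_{v_i,e_{i-1}}=1-d_{2i-1},\qquad x_{v_i,e_i}=d_{2i}$$
at its side edges. Each triangle lies on exactly one maximal chain, so these prescriptions do not conflict. By Lemma 2.2, they are realized by numerical parameters. By (7), the resulting value of $s$ is $s_{v_i}$.

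For a long cycle, take the given $c_j$, and put $p=\gamma\pi$ and $r=\gamma(1-\pi)$. Its corner factor at the exit edge is then $\gamma$.

It remains to choose the parameters of the cut edges. At the two end nodes of a maximal chain, the corner factor is $1$ or $\gamma$. Hence, for all $0\le i\le m$,
$$x_{v_i,e_i}\ge\gamma\, d_{2i},\qquad x_{v_{i+1},e_i}\ge\gamma\,(1-d_{2i+1}).$$
Define
$$a_{e_i}=\frac{u_{e_i}}{x_{v_i,e_i}\,x_{v_{i+1},e_i}}.$$
By (7), $0<a_{e_i}\le\gamma<1$.

We have constructed valid numerical parameters on $\mathcal N$ whose canonical parameters are $\theta$. By (3), their distribution is $\Psi(\theta)$. ∎
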